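\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\mc}{\mathcal}

\begin{document}

\title{Identification with Noiseless Feedback over Non-Discrete Additive Noise Channels: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider deterministic identification over channels with non-discrete additive white noise, noiseless feedback and a positive average or peak power budget. Wiese, Labidi, Deppe and Boche proved that if such a channel has positive message transmission feedback capacity, then every sufficiently large blocklength supports arbitrarily many identities within prescribed positive error bounds. We give a short proof of this theorem by means of an explicit code with two input symbols. The sender with identity $i$ repeatedly observes a noise sample and transmits, uncoded, the $i$-th binary digit of a fixed function of that sample. The receiver compares a count with a threshold. The error analysis consists of one probability computation and Chebyshev's inequality, and it involves neither a transmission code nor random coding. The proof does not need the capacity assumption, and one code serves countably infinitely many identities under both power constraints.
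\end{abstract}

\begin{IEEEkeywords}
Deterministic identification, noiseless feedback, additive noise, explicit codes
\end{IEEEkeywords}

\section{Introduction}

In many communication tasks, a device only has to find out whether one particular message, such as its own address, has been sent. This is the identification problem of Ahlswede and Dueck \cite{AD1}. The sender holds an identity $i$, the receiver holds an identity $j$, and the receiver must decide whether $i=j$. Over a discrete memoryless channel (DMC) of positive capacity, randomized encoders can handle a number of identities that is doubly exponential in the blocklength.

Noiseless feedback can take the place of the encoder's randomness, because it makes the channel noise known at both ends. Ahlswede and Dueck \cite{AD2} turned this observation into a scheme for DMCs with two phases. The first phase produces a shared random value. In the second, a message transmission code carries a ``color'' that depends on this value and on the sender's identity. Suitable colorings are shown to exist by random selection.

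The effect of feedback is much stronger for continuous alphabets. Without feedback, the logarithm of the best deterministic code size for the power-constrained Gaussian channel is of order $n\log n$ at blocklength $n$ \cite{SPBD,CDBW}. With noiseless feedback, Labidi, Boche, Deppe and Wiese \cite{LBDW} found the capacity to be infinite. Wiese, Labidi, Deppe and Boche \cite{WLDB} treated all channels with non-discrete additive white noise and positive message transmission feedback capacity. Their main theorem says that, beyond a certain blocklength, there is no bound at all on the number of identities. Their proof, which is the work closest to ours, follows the scheme of \cite{AD2}. So do the later results on Gaussian multiple access channels \cite{ZLBJD} and on second-order rates for DMCs \cite{MDJ}. We know of no earlier proof of the theorem along other lines.

We prove the theorem of \cite{WLDB} in full, for both power constraints, with a code that repeats a single step of length two. The reason why so little suffices is that a noise sample from a continuous distribution contains infinitely many independent fair bits, so each identity can have a bit of its own. If the sender transmits its bit without any protection, the next output is correlated with this bit and with none of the others. The correlation may be weak, but its strength is the same for all identities, and repetition makes it visible. Atoms of the noise distribution only weaken it by a constant factor.

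Section~\ref{sec:model} fixes the model, states the result and compares the two proofs. The complete proof is in Section~\ref{sec:proof}, and Section~\ref{sec:concl} concludes.

\section{System Model and Main Result}\label{sec:model}

We work in the model of \cite{WLDB}, which we recall before stating the theorem.

\subsection{Notation}

Sets and functions are Borel measurable. The indicator function of a set $\mc B$ is written $1_{\mc B}$, and its complement $\mc B^c$. We abbreviate ``cumulative distribution function'' to cdf.

\subsection{System Model}

\subsubsection{Channels with additive noise}

Let $P$ be a probability distribution on $\R$. At time $t$, the channel $W_P$ adds $Z_t$ to its real input, where $Z_1,Z_2,\ldots$ are i.i.d.\ with distribution $P$. The set $\mc A=\{z:P[\{z\}]>0\}$ of atoms of $P$ is at most countable. We put
\[
    p=P[\mc A^c].
\]

\begin{definition}
The distribution $P$ is \emph{non-discrete} if $p>0$. In this case, $W_P$ is a \emph{channel with non-discrete additive white noise}.
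\end{definition}

No density and no moments are assumed. In particular, $P$ may have atoms and a singular continuous part.

\subsubsection{Identification feedback codes}

A \emph{feedback encoding function} $f=(f^1,\ldots,f^n)$ consists of a constant $f^1\in\R$ and of functions $f^t:\R^{t-1}\to\R$ for $2\leq t\leq n$. It generates the outputs
\[
    Y_t=f^t(Y_1,\ldots,Y_{t-1})+Z_t,\qquad t=1,\ldots,n,
\]
whose joint distribution we denote by $W_P^n(\cdot|f)$. It obeys the \emph{peak power constraint} $\Gamma$ if $|f^t|\leq\Gamma$ for all $t$, and the \emph{average power constraint} $\Gamma$ if $\sum_{t=1}^n(f^t)^2\leq n\Gamma$. These inequalities are required for every output sequence.

\begin{definition}
An $(n,N,\lambda_1,\lambda_2)$ \emph{deterministic identification feedback code} for $W_P$ assigns to each identity $i\in\{1,\ldots,N\}$ a feedback encoding function $f_i$ of length $n$ and a decoding set $\mc D_i\subset\R^n$ such that
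\[
    W_P^n(\mc D_i^c|f_i)\leq\lambda_1\quad\text{for all }i,
    \qquad
    W_P^n(\mc D_j|f_i)\leq\lambda_2\quad\text{for all }i\neq j.
\]
We also allow $N=\infty$, meaning that every positive integer is an identity. The code obeys a power constraint if each $f_i$ does.
\end{definition}

The two probabilities are those of an \emph{error of the first kind} and of an \emph{error of the second kind}, respectively.

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Suppose that $P$ is non-discrete, $\Gamma>0$ and $0<\lambda<\frac12$. There is an $n_s$, depending only on $P$, $\Gamma$ and $\lambda$, with the following property. For all $n\geq n_s$ and all $N\in\{1,2,\ldots\}\cup\{\infty\}$, the channel $W_P$ has an $(n,N,\lambda,\lambda)$ deterministic identification feedback code that obeys both the average and the peak power constraint $\Gamma$.
\end{theorem}

This contains both parts of \cite[Theorem~10]{WLDB}, where $N$ is finite and the message transmission feedback capacity is assumed to be positive. An explicit value of $n_s$ is given in \eqref{eq:ns}.

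The theorem can be rephrased in terms of capacities. A \emph{rate function} is a continuous, strictly increasing and unbounded $\varphi:\R^+\to\R^+$. A rate $R>0$ is \emph{achievable} with respect to $\varphi$ under a power constraint if, for each $\lambda\in(0,\frac12)$ and all large $n$, some $(n,\lceil\varphi(nR)\rceil,\lambda,\lambda)$ code obeys that constraint. The \emph{deterministic identification feedback capacity} is the supremum of these rates. We recover \cite[Corollary~12]{WLDB} in the following form.

\begin{corollary}\label{cor:cap}
If $P$ is non-discrete and $\Gamma>0$, then the deterministic identification feedback capacity of $W_P$ under the average or the peak power constraint $\Gamma$ is infinite with respect to every rate function.
\end{corollary}

\subsection{Comparison and Discussion}

\subsubsection{The earlier proof}

The argument in \cite{WLDB} has three components.
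\begin{itemize}
\item Starting from the Lebesgue decomposition of $P$, it extracts a uniform element of $\{1,\ldots,L\}$ from a block of noise samples and bounds the probability that the extraction fails.
\item It obtains $N$ colorings of $\{1,\ldots,L\}$ with few pairwise agreements from random selection, Hoeffding's inequality and a union bound, with $L$ chosen according to $N$.
\item It sends the color with a reliable transmission code, which the capacity assumption provides.
\end{itemize}
The errors from these three sources are then combined. In our proof, the first two components give way to one explicit sequence of sets (Lemma~\ref{lem:sets}), and the third is dropped. There is no failure event, nothing depends on $N$, and the receiver never has to recover a color. One estimate covers both kinds of error.

\subsubsection{Origin of the ingredients}

Sending a fixed symbol to obtain shared noise, and then sending an identity-dependent function of that noise, is the idea of \cite{AD2}. Conditioning away the atoms and making the rest uniform by means of its cdf comes from \cite{WLDB}; see \cite{LBDW,ZLBJD} for Gaussian noise. The independence of the binary digits of a uniform number goes back to Borel and Steinhaus, see \cite{Kac}. Repeated comparison of one-bit fingerprints is the usual public-coin test for equality over a noiseless link \cite{KN}. Representing $i$ by the $i$-th coordinate of a bit string is known as the long code \cite{BGS}. What we add is the observation that these digits, sent uncoded and tested by a count, already form an identification code for $W_P$.

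\section{Proof of the Main Result}\label{sec:proof}

The code works in rounds of two channel uses. In the first use, the sender transmits $0$, so both parties learn a noise sample. In the second, the sender with identity $i$ transmits a pulse if the sample lies in a set $\mc B_i$, and $0$ otherwise. The receiver with identity $j$ counts how often a sample in $\mc B_j$ is followed by a large output. If $i\neq j$, the count tends to fall short, because no pulse follows the samples in $\mc B_j\setminus\mc B_i$. We first construct the sets and then analyze the count.

\subsection{Common Random Bits}

\begin{lemma}\label{lem:sets}
If $P$ is non-discrete, then there are sets $\mc B_1,\mc B_2,\ldots\subset\R$ with
\[
    P[\mc B_j\setminus\mc B_i]=\frac p4\qquad\text{for all }i\neq j.
\]
\end{lemma}

\begin{proof}
The distribution $P'=P[\,\cdot\,|\mc A^c]$ has no atoms, so its cdf $G$ is continuous. For $0<u<1$, the set $\{z:G(z)\leq u\}$ is therefore a half-line $(-\infty,z_u]$ with $G(z_u)=u$, and its $P'$-probability is $u$. Thus $G$ is uniformly distributed on $[0,1]$ under $P'$. Let
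\[
    \mc B_i=\{z\in\mc A^c:\lfloor 2^iG(z)\rfloor\text{ is odd}\}
\]
be the set of non-atoms $z$ for which the $i$-th binary digit of $G(z)$ is $1$.

Let $i\neq j$ and $k=\max\{i,j\}$. Each of the $2^k$ patterns of the first $k$ digits occupies a subinterval of $[0,1)$ of length $2^{-k}$. A quarter of the patterns have a $1$ in place $j$ and a $0$ in place $i$. Hence $P'[\mc B_j\setminus\mc B_i]=\frac14$. Since $\mc B_j\subset\mc A^c$, multiplication by $p$ gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

It is enough to treat $N=\infty$, since identities can be discarded.

\subsubsection{Code construction}

Let $\gamma=\min\{\Gamma,\sqrt\Gamma\}$. Countably many half-open intervals of length $\gamma$ cover $\R$, so we can fix an $a\in\R$ with
\[
    d=P[(a-\gamma,a]]>0.
\]
Put $\delta=pd/8$ and
\begin{equation}\label{eq:ns}
    n_s=2\left\lceil\frac{1}{4\lambda\delta^2}\right\rceil.
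\end{equation}
Let $n\geq n_s$ and $m=\lfloor n/2\rfloor$. With the sets from Lemma~\ref{lem:sets}, the encoding function of identity $i$ is
\[
    f_i^t(y_1,\ldots,y_{t-1})=
    \begin{cases}
        0 & \text{for odd }t,\\
        \gamma\,1_{\mc B_i}(y_{t-1}) & \text{for even }t.
    \end{cases}
\]
All inputs are $0$ or $\gamma$, so both power constraints hold.

Call round $r\in\{1,\ldots,m\}$ a \emph{hit for $j$} if $y_{2r-1}\in\mc B_j$ and $y_{2r}>a$. For $y\in\R^n$, let $h_j(y)$ be the fraction of the $m$ rounds that are hits for $j$. The decoding set of identity $j$ is
\[
    \mc D_j=\{y\in\R^n:h_j(y)\geq q_j-\delta\},
    \qquad\text{where }q_j=P[\mc B_j]\,P[(a-\gamma,\infty)].
\]

\subsubsection{Error analysis}

Let the sender have identity $i$ and the receiver identity $j$. With $(Z,Z')=(Z_{2r-1},Z_{2r})$, the outputs in round $r$ are
\[
    Y_{2r-1}=Z,\qquad Y_{2r}=Z'+\gamma\,1_{\mc B_i}(Z).
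\]
In particular, the rounds are i.i.d. The event that round $r$ is a hit for $j$ equals
\[
    \{Z\in\mc B_j,\ Z'>a-\gamma\}\ \setminus\ \{Z\in\mc B_j\setminus\mc B_i,\ a-\gamma<Z'\leq a\}.
\]
The second event is contained in the first, and $Z$ and $Z'$ are independent. By Lemma~\ref{lem:sets}, a hit therefore has probability
\begin{equation}\label{eq:mean}
    q_j-d\,P[\mc B_j\setminus\mc B_i]=
    \begin{cases}
        q_j & \text{if }i=j,\\
        q_j-2\delta & \text{if }i\neq j.
    \end{cases}
\end{equation}

Being the average of $m$ i.i.d.\ indicators, $h_j(Y_1,\ldots,Y_n)$ has mean \eqref{eq:mean} and variance at most $1/(4m)$. The threshold $q_j-\delta$ lies midway between the two values in \eqref{eq:mean}. An error of either kind thus requires a deviation of at least $\delta$ from the mean. By Chebyshev's inequality and $m\geq n_s/2$, its probability is at most
\[
    \frac{1}{4m\delta^2}\leq\lambda.
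\]
This proves Theorem~\ref{thm:main}.\hfill$\square$

\begin{remark}
For Gaussian noise with mean $0$ and variance $\sigma^2>0$, let $\Phi$ be the standard normal cdf. Then $p=1$, and identity $i$ transmits $\gamma$ times the $i$-th binary digit of $\Phi(y_{2r-1}/\sigma)$. The choice $a=\gamma/2$ gives $d=2\Phi(\gamma/(2\sigma))-1$ and $n_s=2\lceil16/(\lambda d^2)\rceil$.
\end{remark}

\subsection{Proof of Corollary \ref{cor:cap}}

Given $\varphi$, $R$ and $\lambda$, apply Theorem~\ref{thm:main} with $N=\lceil\varphi(nR)\rceil$ for each $n\geq n_s$. This shows that every $R>0$ is achievable under either constraint.\hfill$\square$

\section{Conclusions}\label{sec:concl}

For non-discrete additive white noise, noiseless feedback and any positive power budget, on-off signaling and a threshold test identify infinitely many identities at a finite blocklength, within any prescribed positive error bounds. Apart from memorylessness, the proof uses two properties of the channel. The output for input $0$ is non-discrete, which yields the sets $\mc B_i$. The inputs $0$ and $\gamma$ give different probabilities to some set of outputs, here $(a,\infty)$, which yields the gap in \eqref{eq:mean}.

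The code makes full use of the exact feedback that the model provides. For $N$ identities it draws on $N$ binary digits of a transformed noise sample, whereas for fixed $\lambda$ the random colorings of \cite{WLDB} need only $\log_2\log_2N+O(1)$ shared bits. This economy plays no part in Theorem~\ref{thm:main}, but it matters when common randomness is limited, as it is for DMCs or quantized feedback. Our argument does not replace the scheme of \cite{AD2} in those settings.

\end{document}
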